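\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the price of finite memory in learning automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of estimator algorithms is usually attributed to their use of the whole history of feedback. This paper determines what is lost when little of that history can be kept. We consider learning automata with $m$ memory states and time-varying rules, in an environment whose best action leads by a small margin $\Delta$. We show that the smallest expected number of mistakes in $t$ iterations that a consistent automaton can achieve is, asymptotically, $\exp\{\Theta(\Delta^{-1/(m-3)})\}\log t$. This holds for every fixed $m\geq4$ with two actions, and for every fixed $m\geq r+3$ with $r$ actions. We also show that order $\log(1/\Delta)$ states are necessary for the coefficient of $\log t$ to be polynomial in $1/\Delta$, while $r+O(\log(1/\Delta))$ states bring it within a constant factor of the optimum for unlimited memory.
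\end{abstract}

\section{Introduction}
\label{S:intro}

A learning automaton chooses repeatedly among finitely many actions, receives a reward or a penalty for each choice, and tries to settle on the action most likely to be rewarded \citep{nt1989}. The literature sorts such automata by what they retain. Direct algorithms keep only a vector of action probabilities. Estimator algorithms, introduced by \citet{ts1985}, also keep the reward record of every action, and this extra information is the accepted explanation for their speed.

Our starting point is the study of pursuit learning, the best known estimator algorithm, by \citet{mt2012}. They pointed out that a convergence proof must show that the right action is preferred at all late times simultaneously, and they obtained this by letting the tuning parameter vary with time; see \citet{zhang2014} for subsequent work. Their algorithm thus draws on two resources, a growing record of the past and a clock. This raises the question of how much the record is worth once the clock is granted.

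We answer the question by counting memory states. With unlimited memory, the best achievable number of mistakes in $t$ iterations is of order $\Delta^{-2}\log t$, where $\Delta$ is the gap between the two largest reward probabilities \citep{lr1985}. Our main theorem says that with $m$ states the factor $\Delta^{-2}$ is replaced by
\[ \exp\bigl\{\Theta(\Delta^{-1/(m-3)})\bigr\}. \]
For two actions, then, the factor is exponential in $1/\Delta$ with four states, exponential in $1/\sqrt\Delta$ with five, and so on. A second theorem locates the point at which memory stops mattering. With $o(\log(1/\Delta))$ states the factor exceeds every power of $1/\Delta$. With $O(\log(1/\Delta))$ states, beyond one for each action, it has the same order as for the best estimator algorithm. So, for a fixed number of actions, the amount of history that has to be kept is $\log_2\log(1/\Delta)+O(1)$ bits.

The main difficulty is the lower bound, which must cover all randomized, time-varying rules. We prove it by replacing the Kullback--Leibler divergence with a potential that is within a constant of it, but that one observation can barely increase when there are few states. Section~\ref{S:model} describes the model and earlier work. Section~\ref{S:analysis} contains the results, and Section~\ref{S:discuss} discusses their limits. Two technical proofs are given in the appendices.

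\section{Learning automata with finite memory}
\label{S:model}

\subsection{Notation and statement of the model}

There are $r\geq2$ actions $a_1,\ldots,a_r$. An \emph{environment} is a vector $d\in(0,1)^r$ with a unique largest entry. If the action $\alpha(t)$ played at iteration $t$ is $a_i$, then the response $X(t)$ is Bernoulli with mean $d_i$, conditionally on the past.

\begin{definition}
An \emph{$m$-state automaton} has a state $S(t)\in\{1,\ldots,m\}$, with $S(0)$ fixed. At iteration $t$ it draws $\alpha(t)$ from a distribution $\pi(t-1)$ determined by $t$ and $S(t-1)$. It then draws $S(t)$ from a distribution determined by $t$, $S(t-1)$, $\alpha(t)$ and $X(t)$.
\end{definition}

The dependence on $t$ is arbitrary, so every deterministic tuning sequence is allowed. Everything that depends on the data, including the identity of the preferred action, must be held in the state.

When a particular environment is under discussion we label its optimal action $a_1$ and write $\Delta_i=d_1-d_i$ and $\Delta=\min_{i\neq1}\Delta_i$. Let $N_i(t)$ be the number of plays of $a_i$ up to iteration $t$, and let $M(t)$ be the number of mistakes, that is, of plays of non-optimal actions. Logarithms are natural unless a base is shown, and
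\[ \kl(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}. \]

\subsection{Convergence and efficiency}

Notions such as $\eps$-optimality ask that $\pi_1(t)$ approach 1, but they do not measure speed. For that we use the criterion of \citet{lr1985}.

\begin{definition}
An automaton is \emph{consistent} if $\E M(t)=o(t^c)$ for every $c>0$ in every environment. For an environment $d$, let
\[ L_m(d)=\inf\,\limsup_{t\to\infty}\frac{\E M(t)}{\log t}, \]
where the expectation is under $d$ and the infimum is over consistent $m$-state automata.
\end{definition}

Without a memory constraint the same infimum equals
\[ L_\infty(d)=\sum_{i\neq1}\frac1{\kl(d_i,d_1)}, \]
and it is attained by algorithms that keep the usual counts and reward estimates \citep{lr1985,gc2011}. The ratio $L_m(d)/L_\infty(d)$ is therefore the price of forgetting. The infimum allows the automaton to be designed with $d$ in mind, which makes a lower bound on $L_m(d)$ a strong statement. For upper bounds we shall also give automata that use no knowledge of $d$.

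\subsection{Existing results on finite memory}

The finite-memory bandit problem goes back to \citet{robbins1956}. With time-invariant rules, a positive fraction of the plays must be mistakes \citep{ch1970}. With time-varying rules, \citet{cover1968} showed that this fraction can tend to zero, and \citet{cover1969} and \citet{koplowitz1975} proved corresponding results for hypothesis testing. These works concern limiting frequencies and error probabilities; \citet{bos2024} give a survey. More recent bandit algorithms for small space, such as those of \citet{liau2018} and \citet{huang2026}, store counters and empirical means. They use at least order $\log t$ bits, and so a number of states that grows polynomially with $t$.

The closest quantitative results concern the \emph{coin problem}, in which a time-varying $m$-state machine reads $n$ tosses and must detect a bias $\Delta$. Sharpening a theorem of \citet{bv2010}, \citet{steinberger2013} showed that for fixed $m\geq3$ the smallest detectable bias has order $(\log n)^{-(m-2)}$. \citet{bgz2021} showed that polynomially many states in $1/\Delta$ are needed when $n\leq\Delta^{-3+c}$ for a fixed $c>0$.

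Those lower bounds are in terms of the total number of steps, and they do not bound $L_m(d)$. A learning automaton pays only for its mistakes, and only in expectation. It may wait for a long time at no cost, and it may take a very large sample on an event of small probability. The answers also turn out to be different. The exponent here involves $m-3$, and logarithmically many states suffice for the optimal order $\Delta^{-2}$.

Our constructions borrow two ideas. Testing by runs of increasing length is due to \citet{cover1968,cover1969}. Amplifying a bias by alternating conjunctions and disjunctions is the method of \citet{ow2007} and \citet{amano2009}, which also underlies the upper bounds for the coin problem.

\section{The trade-off between memory and efficiency}
\label{S:analysis}

\subsection{A convexity result}
\label{SS:convex}

The lower bound rests on a fact about functions on the real line. Call $g:\mathbb R\to\mathbb R$ \emph{admissible} if $y\mapsto g(\log y)$ is convex on $(0,\infty)$. For continuous $g$ this means that the \emph{curvature}
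\[ \Lop g=g''-g' \]
is a nonnegative measure. The function $g_*(z)=-z$ has curvature 1. Suppose that $\E e^Z=e^z$, and that $Z$ takes its values in a compact interval on which $h_-\leq\Lop g\leq h_+$. Jensen's inequality, applied to $g-h_-g_*$ and to $h_+g_*-g$, gives
\begin{equation}
\label{eq:jensen}
h_-(z-\E Z)\leq\E g(Z)-g(z)\leq h_+(z-\E Z).
\end{equation}

\begin{lemma}
\label{lem:flat}
There are absolute constants $c_0\in(0,1)$ and $A_0\geq2$ for which the following holds. Let $m\geq4$ and $q\geq1$ be integers, let $B>0$, and suppose that
\begin{equation}
\label{eq:A}
A_0\leq A\leq c_0B^{-1/(m+q-4)}.
\end{equation}
Then there exist $\ell\geq1$ and a family $\G$ of twice continuously differentiable admissible functions, each satisfying $\sup|g-g_*|\leq2\ell$, with the following property.

Let $\X$ be a set of at most $m$ real numbers with diameter at least $6\ell$. Let $\mu$ be a probability measure whose support is finite and within Hausdorff distance $B$ of $\X$. Then $\int g\,d\mu$ attains its maximum over $\G$, and every maximizer satisfies
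\[ \Lop g\leq A^{2m}e^{-qA/2}\quad\text{on }[x-B,x+B],\quad\forall\;x\in\X. \]
\end{lemma}

The proof is in Appendix~\ref{S:flat}. It is essential that the conclusion holds at every point of $\X$, however little mass lies near it, because an automaton may do most of its sampling from very unlikely states.

\subsection{Main results}
\label{SS:main}

In the first two theorems $\kappa\in(0,1/2)$, and $d$ is any environment in $[\kappa,1-\kappa]^r$. Throughout, $C$ denotes an absolute constant.

\begin{theorem}
\label{thm:exponent}
Suppose that $m\geq r+3$, or that $r=2$ and $m=4$. There are constants $c=c(\kappa)>0$ and $\Delta_0=\Delta_0(m,\kappa)>0$ such that, if $\Delta\leq\Delta_0$, then
\[ \exp\bigl\{c\,\Delta^{-1/(m-3)}\bigr\}\leq L_m(d)\leq(r-1)\exp\bigl\{80(m-3)\,\Delta^{-1/(m-3)}\bigr\}. \]
\end{theorem}

The next result describes what happens when $m$ may depend on the gap.

\begin{theorem}
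\label{thm:threshold}
\textup{(a)} For every $D>0$ there is $\gamma=\gamma(D)>0$ such that, if $\Delta\leq\kappa^2$ and $4\leq m\leq\gamma\log(1/\Delta)$, then $L_m(d)\geq\Delta^{-D}$.

\textup{(b)} If $m\geq r+3\lceil\log_2(1/\Delta)\rceil+4$, then $L_m(d)\leq C\kappa^{-1}L_\infty(d)$.
\end{theorem}

The third theorem gives automata that work well in all environments at once.

\begin{theorem}
\label{thm:uniform}
Let $k=m-r-1\geq1$ and $\tau\in(0,1]$. There is an $m$-state automaton, depending only on $r$, $m$ and $\tau$, such that in every environment $\pi_1(t)\to1$ with probability~1 and $\E M(t)=O(\log t)$. Moreover,
\[ \limsup_{t\to\infty}\frac{\E N_i(t)}{\log t}\leq\exp\{80k\tau^{-1/k}\}\quad\text{whenever }\Delta_i\geq\tau. \]
For the automaton with $\tau=1$, the left-hand side is at most $\exp\{Ck[\Delta_i^{-1}\log(3/\Delta_i)]^{1/k}\}$ for every $i\neq1$ in every environment.
\end{theorem}

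For two actions we have $k=m-3$. So the order in Theorem~\ref{thm:exponent} can be attained knowing only the gap. If nothing is known, it can be attained up to a logarithmic factor in the exponent.

\subsection{Proof of the lower bounds}
\label{SS:lower}

Fix an $m$-state automaton with $m\geq4$, an index $i\neq1$, and $v\in(d_1,1)$. Let $\prob$ and $\E$ refer to the environment $d$, and let $\Q$ refer to the environment in which $d_i$ is replaced by $v$. The two measures are equivalent on finite histories. Let $D_t$ be the Kullback--Leibler divergence between the laws of $S(t)$, that is,
\[ D_t=-\E Z_t,\qquad Z_t=\log\frac{\Q\{S(t)=s\}}{\prob\{S(t)=s\}}\bigg|_{s=S(t)}. \]
The chain rule gives $D_t\leq\kl(d_i,v)\,\E N_i(t)$. We show that an automaton with few states retains only a tiny fraction of this information.

\begin{lemma}
\label{lem:info}
Suppose that $\log(v/d_i)\leq B$ and $\log\{(1-d_i)/(1-v)\}\leq B$, and let $q$, $A$ and $\ell$ be as in Lemma~\ref{lem:flat}. Then
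\[ D_t\leq11\ell+A^{2m}e^{-qA/2}\,\kl(d_i,v)\,\E N_i(t),\quad\forall\;t\geq0. \]
\end{lemma}

\begin{proof}
Write $H=A^{2m}e^{-qA/2}$, and note that \eqref{eq:A} forces $B<1$. For a random variable $Z$ with finitely many values, put
\[ \Phi(Z)=\sup_{g\in\G}\E g(Z). \]
Then $|\Phi(Z_t)-D_t|\leq2\ell$.

Let $\xi_t$ be the log likelihood ratio, $\Q$ against $\prob$, of $X(t)$ given $\alpha(t)$. It vanishes unless $\alpha(t)=a_i$, and $|\xi_t|\leq B$. Given $S(t-1)$ and $\alpha(t)=a_i$, the mean of $e^{\xi_t}$ is 1 and the mean of $-\xi_t$ is $\kl(d_i,v)$. The variable $Z_t^+=Z_{t-1}+\xi_t$ is the log likelihood ratio of the triple $(S(t-1),\alpha(t),X(t))$. The transition rule is the same in both environments, so
\[ e^{Z_t}=\E\{e^{Z_t^+}\mid S(t)\}. \]
By Jensen's inequality, $\E g(Z_t)\leq\E g(Z_t^+)$ for every admissible $g$. In particular, $\Phi(Z_t)\leq\Phi(Z_t^+)$ and $D_t\leq D_{t-1}+1$.

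Suppose that $D_{t-1}\geq6\ell$, and let $\X$ be the support of $Z_{t-1}$. Then $\min\X\leq-6\ell$, and $\max\X\geq0$ because $\E e^{Z_{t-1}}=1$. So Lemma~\ref{lem:flat} applies with $\mu$ the law of $Z_t^+$. Let $g$ be a maximizer. Applying \eqref{eq:jensen} conditionally on $S(t-1)$ and $\alpha(t)$ gives
\begin{align}
\Phi(Z_t)\leq\E g(Z_t^+)&\leq\E g(Z_{t-1})+H\kl(d_i,v)\,\prob\{\alpha(t)=a_i\}\notag\\
&\leq\Phi(Z_{t-1})+H\kl(d_i,v)\,\prob\{\alpha(t)=a_i\}.
\label{eq:step}
\end{align}

Now fix $t$ with $D_t\geq6\ell$, since otherwise there is nothing to prove. As $D_0=0$, there is a last $s<t$ with $D_s<6\ell$. Then $\Phi(Z_{s+1})\leq8\ell+1$, and \eqref{eq:step} holds at iterations $s+2,\ldots,t$. Summing these inequalities and using $D_t\leq\Phi(Z_t)+2\ell$ completes the proof.
\end{proof}

Suppose now that the automaton is consistent. We use the change-of-measure argument of \citet{lr1985}, in the form given by \citet{gms2019}. Let $p_t$ and $p'_t$ be the expectations of $1-N_i(t)/t$ under $\prob$ and $\Q$. Consistency gives $p_t\to1$ and $p'_t=o(t^{c-1})$ for all $c>0$, so
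\[ \kl(p_t,p'_t)\geq p_t\log(1/p'_t)-\log2\geq\{1-o(1)\}\log t. \]
On the other hand, $\kl$ is jointly convex, and $\alpha(s)$ is drawn from $S(s-1)$ by the same rule in both environments. Therefore
\[ \kl(p_t,p'_t)\leq\max_{s\leq t}\kl\bigl(\prob\{\alpha(s)\neq a_i\},\Q\{\alpha(s)\neq a_i\}\bigr)\leq\max_{s<t}D_s. \]
Choose $i$ with $\Delta_i=\Delta$, and put $B=\Delta/\kappa$. Since $\log(1+x)<x$ for $x>0$, the two conditions on $v$ in Lemma~\ref{lem:info} hold when $v$ is close enough to $d_1$. Under \eqref{eq:A} we also have $\kl(d_i,v)\leq B<1$. We conclude that
\begin{equation}
\label{eq:master}
L_m(d)\geq A^{-2m}e^{qA/2}\quad\text{whenever}\quad A_0\leq A\leq c_0(\kappa/\Delta)^{1/(m+q-4)}.
\end{equation}

For Theorem~\ref{thm:exponent}, take $q=1$ and $A=c_0\kappa\Delta^{-1/(m-3)}$. When $\Delta$ is small in terms of $m$ and $\kappa$, this choice is permitted and $A^{2m}\leq e^{A/4}$. The lower bound follows with $c=c_0\kappa/4$.

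For Theorem~\ref{thm:threshold}(a), take $q=m$ and $A=c_0\Delta^{-1/(4m)}$. The upper restriction on $A$ holds because $\Delta\leq\kappa^2$. Also $A\geq c_0e^{1/(4\gamma)}$, so for small $\gamma$ we have $A\geq A_0$ and $A^2\leq e^{A/4}$. Then \eqref{eq:master} gives
\[ \log L_m(d)\geq\frac{c_0}4\,m\,\Delta^{-1/(4m)}\geq\frac{c_0}4\,\gamma e^{1/(4\gamma)}\log\frac1\Delta, \]
where we used that $ye^{1/(4y)}$ is decreasing on $(0,1/4]$. The coefficient of $\log(1/\Delta)$ exceeds $D$ once $\gamma$ is small enough.

\subsection{Proof of the upper bounds}
\label{SS:upper}

Our automata hold an \emph{incumbent} action and compare it from time to time with \emph{challengers}. Fix an incumbent $a_j$ and a challenger $a_i$, and write $\delta=d_j-d_i$.

A \emph{routine} is an automaton that runs for a fixed number of iterations, called its \emph{duration}, and plays only these two actions. It starts in a single state, and its last transition produces a verdict, \emph{pass} or \emph{fail}. Its \emph{width} is the largest number of states it needs at the start of any one of its iterations. Its \emph{cost} is the expected number of plays of the challenger.

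The \emph{negation} of a routine exchanges the two verdicts. The \emph{conjunction} of a list of routines gives them consecutive time slots and passes if they all pass. At the first failure it enters a \emph{waiting state}, in which it plays the incumbent until all the slots have elapsed. The clock identifies the current slot, so the width of a conjunction is at most one more than the largest width in the list. The \emph{disjunction} is defined in the same way, with the waiting state entered at the first pass.

Let $\lambda_n=1/(n+2)$. A \emph{source} of width $w$ and price $\chi$ provides, for each $n\geq0$, two routines of width at most $w$ with pass probabilities
\[ p_n\{1+\beta_n(\delta)\}\quad\text{and}\quad p_n\{1-\beta_n(\delta)\}, \]
where $p_n\in[\lambda_n,1/2]$ is known and $|\beta_n|<1$. We require that
\[ \beta_n(\delta)\leq0\ \text{ for }\delta\leq0,\qquad\beta(\delta):=\inf_n\beta_n(\delta)>0\ \text{ for }\delta>0. \]
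We also require that the routines have duration $O(n+1)$ and cost at most $\chi p_n$, and that no state plays the challenger with probability greater than $\lambda_n$.

The \emph{basic source} uses a single iteration. With probability $\lambda_n$ it plays the challenger and passes on a penalty. Otherwise it plays the incumbent and, on a reward, passes with probability $\lambda_n/(1-\lambda_n)$. In all other cases it fails. The pass probability is $\lambda_n(1+\delta)$, and exchanging rewards with penalties gives $\lambda_n(1-\delta)$. So here $w=\chi=1$ and $\beta(\delta)=\delta$.

\begin{lemma}
\label{lem:audit}
Take a source of width $w$ and price $\chi$, an integer $k\geq1$, and $\tau\in(0,1]$. For each $n$ there is a routine, called an \emph{audit}, which is a conjunction of routines of width at most $w+k+1$ and has the following properties.
\begin{enumerate}
\item[\textup{(i)}] Its duration is $e^{O(\sqrt n)}$, and no state plays the challenger with probability greater than $\lambda_n$.
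\item[\textup{(ii)}] If $\delta\leq0$, it passes with probability at most $1/4$.
\item[\textup{(iii)}] For each fixed $\delta>0$, it fails with probability $O(16^{-n})$, and its cost is bounded in $n$.
\item[\textup{(iv)}] Let $\delta>0$ and $\beta=\beta(\delta)$. If $\beta\geq\tau$, its cost is at most $6\chi\exp\{72k\tau^{-1/k}\}$. If $\tau=1$, its cost is at most $\chi\exp\{Ck[\beta^{-1}\log(3/\beta)]^{1/k}\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{S:audit}. Algorithm~\ref{algo:main} assembles the audits into an automaton. Stage $n$ consists of the iterations $2^n\leq t<2^{n+1}$. By (i), all the audits fit into their stage from some $n_0$ on, where $n_0$ does not depend on the environment. Before stage $n_0$ the automaton plays an arbitrary fixed action, which is its first incumbent.

\begin{algorithm}[ht]
\caption{\bf Stage $n$ of the auditing automaton.}
\label{algo:main}
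\begin{enumerate}
\item Give one time slot to each ordered pair $(i,j)$ with $i\neq j$, in lexicographic order. In slot $(i,j)$:
\begin{enumerate}
\item If the incumbent is not $a_j$, play the incumbent.
\item If the incumbent is $a_j$, run the $n$th audit with challenger $a_i$. As soon as a term of the conjunction fails, make $a_i$ the incumbent.
\end{enumerate}
\item Play the incumbent for the rest of the stage.
\end{enumerate}
\end{algorithm}

In slot $(i,j)$ there is one state for each of the $r-1$ incumbents other than $a_j$, and there are $w+k+1$ states for the current term of the audit. The audit needs no waiting state of its own, since a failure leads to the state for incumbent $a_i$. So Algorithm~\ref{algo:main} has $r+w+k$ states.

Let $u_n$ be the probability that the incumbent is not optimal at the start of stage $n$. A non-optimal incumbent survives the challenge of the optimal action with probability at most $1/4$. An optimal incumbent is displaced during the stage with probability $O(16^{-n})$. Hence
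\[ u_{n+1}\leq u_n/4+O(16^{-n}), \]
and so $u_n=O(4^{-n})$. Thus, outside an event of probability $O(4^{-n})$, the incumbent is optimal throughout stage $n$. The exceptional events contribute $\sum_n2^nO(4^{-n})<\infty$ mistakes in expectation. Outside them, $a_i$ is played only in its one audit against the optimal action. Therefore
\begin{equation}
\label{eq:upper}
\limsup_{t\to\infty}\frac{\E N_i(t)}{\log t}\leq\frac1{\log2}\,\sup_n\,\{\text{cost of the $n$th audit at }\delta=\Delta_i\}<\infty.
\end{equation}
By the Borel--Cantelli lemma, with probability~1 the incumbent is optimal at all sufficiently late iterations, and then $\pi_1(t)\to1$ by (i). None of this changes if different challengers use different sources.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Use the basic source. The automaton has $r+k+1=m$ states, and the bounds follow from \eqref{eq:upper} and Lemma~\ref{lem:audit}(iv).
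\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exponent}]
For $r=2$, apply Theorem~\ref{thm:uniform} with $\tau=\Delta$. For general $r$ and $m\geq r+3$, we let the audits borrow the states that Algorithm~\ref{algo:main} reserves for other incumbents.

Define an \emph{election} to be Step~1 of Algorithm~\ref{algo:main}, started from a fixed incumbent, with the basic source and $k=\tau=1$, and with the list of terms in each audit repeated $2n$ times. It uses $r+2$ states and has duration $e^{O(\sqrt n)}$. By (ii) and (iii), in any fixed environment its final incumbent is optimal except with probability $O(n16^{-n})$.

The new automaton has a state called \emph{trust}, in which it plays $a_1$, and a state called \emph{doubt}. It stays in trust until the stages are long enough for the following steps. From then on it begins each stage in trust or in doubt.
\begin{enumerate}
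\item From trust, run the audits of $a_1$ against $a_2,\ldots,a_r$ in turn, using the basic source, $k=m-3$ and $\tau=\Delta$. At the first failure of a term, move to doubt. In doubt, wait.
\item From doubt, run an election. In trust, wait.
\item For the rest of the stage, play $a_1$ if in trust, and otherwise play the elected action. Begin the next stage in trust if this action is $a_1$, and in doubt if it is not.
\end{enumerate}
The first step needs $(k+2)+1=m$ states, and the other two need at most $r+3\leq m$.

Consider any environment in which $a_1$ is optimal. An election is held in stage $n$ with probability $O(n16^{-n})$. So \eqref{eq:upper} holds as before, and at $d$ it gives the required bound.

Now consider an environment in which $a_1$ is not optimal. The probability $u_n$ of beginning stage $n$ in trust satisfies $u_{n+1}\leq u_n/4+O(n16^{-n})$, so $u_n=O(4^{-n})$. The expected number of mistakes in stage $n$ is then at most $e^{O(\sqrt n)}+2^nO(4^{-n})$. Hence $\E M(t)\leq t^{o(1)}$, and the automaton is consistent.
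\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}\textup{(b)}]
We build a source in which every three additional states double a small bias, at four times the cost. Say that a routine has \emph{bias} $b$ if it passes with probability $(1+b)/2$.

Begin with the following routine of width 3. While undecided, it plays the challenger with probability $\lambda_n$, and then passes on a penalty and fails on a reward. Otherwise it plays the incumbent and, with probability $\lambda_n/(1-\lambda_n)$, passes on a reward and fails on a penalty. Once decided, it waits. If it is still undecided at a fixed deadline, it gives a fair random verdict. Its cost is at most 1 and its bias is $(1-\theta)\delta$, where $\theta$ is the probability of reaching the deadline undecided.

From a routine with bias $b$, form a new one as follows. Run it twice, and adopt the verdict if the two runs agree. Otherwise repeat, for a fixed number of rounds, after which a fair random verdict is given. Each round is decisive with probability at least $1/2$, so the cost is multiplied by at most 4. The new bias is $(1-\theta)\psi(b)$, where $\psi(b)=2b/(1+b^2)$ and $\theta$ is again the probability of remaining undecided.

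Three additional states suffice for this step. Two of them hold the final verdicts. Each round is given three slots, and the first run takes place in the first. The second run takes place in the second slot if the first run passed, and in the third slot if it failed. So one further waiting state is enough. In the second slot it means ``the first run failed,'' and in the third it means ``the two runs disagreed.''

Apply this step $s$ times, with deadlines that make each of the $s+1$ values of $\theta$ at most $1/(2s+2)$. The duration is $O(n+1)$ for fixed $s$, and the bias has the sign of $\delta$. On $[0,1]$ the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\tanh x)=\tanh2x$. So for $\delta>0$ the bias is at least
\[ \Bigl(1-\frac1{2s+2}\Bigr)^{s+1}\tanh(2^s\tanh^{-1}\delta)\geq\tfrac12\tanh(2^s\delta). \]
This routine and its negation form a source with $p_n=1/2$, width $3s+3$ and price $2\cdot4^s$.

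For challenger $a_i$ with $i\neq1$ take $s=\lceil\log_2(1/\Delta_i)\rceil$, and for challenger $a_1$ take $s=0$. For $i\neq1$ the price is then at most $8\Delta_i^{-2}$, and $\beta(\Delta_i)\geq1/3$. Use Algorithm~\ref{algo:main} with $k=1$ and $\tau=1/3$. It has at most $r+3\lceil\log_2(1/\Delta)\rceil+4$ states. By \eqref{eq:upper} it is consistent, and
\[ L_m(d)\leq C\sum_{i\neq1}\Delta_i^{-2}. \]
Finally, $\kl(d_i,d_1)\leq\Delta_i^2/\{d_1(1-d_1)\}\leq2\Delta_i^2/\kappa$, so the sum is at most $2\kappa^{-1}L_\infty(d)$.
\end{proof}

\section{Discussion}
\label{S:discuss}

These results make precise the belief that fast learning requires a record of the past. An automaton with a fixed number of states is slower than the best estimator algorithm by a factor exponential in a power of $1/\Delta$, and no tuning sequence can remove this factor. But the record can be very short. Even one counter that runs up to $\Delta^{-2}$ has exponentially more states than are needed in Theorem~\ref{thm:threshold}(b). The saving comes from the clock, since the time spent playing the incumbent lets the automaton deal with the possible outcomes of an experiment one after another.

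The clock is not counted as memory, and all our statements concern the coefficient of $\log t$ as $t\to\infty$. The automata of Section~\ref{SS:upper} take a long time to reach that regime, and we do not propose them for practical use.

Some finer questions remain open. The constants in the two exponents of Theorem~\ref{thm:exponent} differ, as do the multiples of $\log(1/\Delta)$ in Theorem~\ref{thm:threshold}. We do not know whether the logarithm in Theorem~\ref{thm:uniform} is a necessary cost of not knowing the gap. For $r\geq3$, the automaton attaining Theorem~\ref{thm:exponent} favors one action. If a single automaton must perform well in all environments with gap at least $\Delta$, then our bounds place the best power of $1/\Delta$ in the exponent between $1/(m-3)$ and $1/(m-r-1)$, and these agree only for $r=2$.

\appendix

\section{Proof of Lemma~\ref{lem:flat}}
\label{S:flat}

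The functions in $\G$ are obtained from $g_*$ by flattening it on intervals of successively smaller lengths, with a smoothing after each flattening. If $\X$ has no point at a distance from $x$ comparable to one of these lengths, a maximizer is free to flatten around $x$ at that length. It will do so unless its curvature there is already very small. Since $\X$ has few points, such a length exists. Throughout, $\phi(s)=e^s-1-s$.

\subsection{Two operators}

Let $\I$ be a finite collection of disjoint bounded open intervals. Put $C_\I g(z)=g(z)$ if $z$ lies in none of them. If $z$ lies in one of them, put $C_\I g(z)=\E g(Z)$, where $Z$ is supported on its two endpoints and $\E e^Z=e^z$. In the variable $y=e^z$ this replaces arcs of the graph by chords, so it preserves admissibility.

For twice continuously differentiable admissible $g$, the measure $\Lop C_\I g$ is obtained from $\Lop g$ by moving the mass of each interval to its endpoints. Indeed, the curvature vanishes inside each interval. The change made to $g$ on that interval is a continuous function of compact support, so its image under $\Lop$ has total mass zero.

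For $b>0$, let $J_bg=f_b*g$, where $f_b$ is the probability density proportional to
\[ (e^{-A|s|/b}-e^{-A})^+. \]
This function is supported on $[-b,b]$, and its integral is $2(b/A)\{1-(1+A)e^{-A}\}\geq b/A$, since $A\geq2$. If $g$ is admissible with curvature $\nu$, then $J_bg$ has the locally Lipschitz curvature $h=f_b*\nu\geq0$. It is therefore admissible and twice continuously differentiable.

Let $W$ be a compact interval, and suppose that $(A/b)\,\nu[z-b,z+b]\leq U$ for all $z\in W$. As $f_b\leq A/b$, we have
\begin{equation}
\label{eq:sup}
H:=\max_Wh\leq U.
\end{equation}
Also $|f_b'|\leq(A/b)\{f_b+(A/b)e^{-A}\}$ almost everywhere on $[-b,b]$, and so $|h'|\leq(A/b)(h+e^{-A}U)$ almost everywhere on $W$. If $W$ has length at most $b/(2A)$, then $h+e^{-A}U$ varies on $W$ by a factor of at most $e^{1/2}<2$. Hence $\min_Wh\geq(H-e^{-A}U)/2$, and so
\begin{equation}
\label{eq:dichotomy}
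\text{either}\quad H\leq2e^{-A}U\quad\text{or}\quad\min_Wh\geq H/4>0.
\end{equation}

\subsection{The family $\G$}

Set $K=m+q-3$ and
\[ \sigma=\frac1{2000},\qquad\eta=\frac\sigma{16A},\qquad R_k=\frac{\eta^{k-1}}{200},\qquad b_k=\sigma R_k\quad(1\leq k\leq K), \]
\[ b_0=A/10,\qquad\rho=b_0+2,\qquad\ell=e^{3\rho}. \]
With $c_0=\sigma^2/3200$, condition \eqref{eq:A} gives
\[ B\leq(c_0/A)^{K-1}=(\sigma\eta/200)^{K-1}\leq\sigma R_K. \]

A \emph{configuration} is a sequence $\I_0,\ldots,\I_K$ of finite, possibly empty, collections of disjoint open intervals. The intervals in $\I_0$ have length $\ell$, and those in $\I_k$ have length $2R_k$ for $k\geq1$. Define
\[ g_{-1}=g_*,\qquad g_k=J_{b_k}C_{\I_k}g_{k-1},\qquad h_k=\Lop g_k, \]
and let $\G$ consist of the functions $g_K$ arising from all configurations.

Each operator replaces the value at a point by an average of values at nearby points. Let $T_k$ be the composition of all the operators applied after $C_{\I_k}$. For $k\geq1$, it averages over points within distance
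\[ b_k+\sum_{l>k}(2R_l+b_l)\leq2\sigma R_k, \]
and $T_0$ averages over points within distance $b_0+1/2$. In particular $|g_K-g_*|\leq2\ell$. By linearity,
\begin{equation}
\label{eq:gain}
g_K=T_kg_{k-1}+T_k\Gamma_k,\qquad\Gamma_k=C_{\I_k}g_{k-1}-g_{k-1}.
\end{equation}
If $\I_k$ is changed and the other collections are kept, then only $\Gamma_k$ changes on the right-hand side of the first identity.

Intervals at distance more than $2\ell$ from the support of $\mu$ have no effect on $\int g_K\,d\mu$. The configurations without such intervals form a finite union of compact sets, on each of which the integral is continuous in the positions of the intervals. So the maximum is attained. From now on, fix a maximizing configuration and a point $x\in\X$.

\subsection{Good levels}

Define the windows
\[ W_k=[x-4R_{k+1},x+4R_{k+1}]\quad(0\leq k<K),\qquad W_K=[x-\sigma R_K,x+\sigma R_K], \]
and let $H_k=\max_{W_k}h_k$. Since $B\leq\sigma R_K$, it suffices to bound $H_K$.

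The measure $\Lop C_{\I_0}g_*$ gives mass at most $3\ell$ to any closed interval of length $2b_0$. For $k\geq1$ we have $W_k\subset[x-\sigma R_k,x+\sigma R_k]$. The mass that $\Lop C_{\I_k}g_{k-1}$ gives to $[x-R_k,x+R_k]$ comes from $[x-3R_k,x+3R_k]\subset W_{k-1}$, so it is at most $6R_kH_{k-1}$. Thus \eqref{eq:sup} gives $H_k\leq U_k$, where
\begin{equation}
\label{eq:U}
U_0=30\ell,\qquad U_k=(6A/\sigma)H_{k-1}\quad(k\geq1).
\end{equation}
For $k<K$ the length of $W_k$ is at most $b_k/(2A)$, so \eqref{eq:dichotomy} holds for $h_k$, $W_k$, $H_k$ and $U_k$.

Call level 0 \emph{good} if no point of $\X$ has its distance from $x$ in $(1,3\ell)$. Call level $k\geq1$ \emph{good} if no point of $\X$ has its distance from $x$ in $(\sigma R_k,6R_k)$. These $K+1$ ranges are disjoint. The point $x$ itself falls in none of them. By the assumption on the diameter, some point of $\X$ is at distance at least $3\ell$ from $x$, and it too falls in none of them. At most $m-2$ points remain, so
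\begin{equation}
\label{eq:count}
\text{at least $K+1-(m-2)=q$ levels are good.}
\end{equation}

\begin{lemma}
\label{lem:good}
\textup{(a)} If level 0 is good, then $H_0=0$.

\textup{(b)} If level $k\geq1$ is good, then either $H_{k-1}\leq2e^{-A}U_{k-1}$ or $H_k=0$.
\end{lemma}

\begin{proof}
(a) Let $V=[x-\rho,x+\rho]$. We claim that $V$ lies inside one interval of $\I_0$. This makes $h_0$ vanish on $[x-2,x+2]\supset W_0$.

Put $s_*=\log\{\ell/(1-e^{-\ell})\}$, so that $3\rho\leq s_*\leq3\rho+1$. On an interval $(y-\ell,y)$ of $\I_0$, the definition of $C_{\I_0}$ gives
\[ \Gamma_0(y-s)=\ell\,\frac{1-e^{-s}}{1-e^{-\ell}}-s=\phi(s_*)-\phi(s_*-s),\quad0<s<\ell. \]
Suppose the claim fails. Then some point of $V$ is not covered by $\I_0$, so every covered point of $V$ is within $2\rho$ of an endpoint of its interval. If $s\leq2\rho$, then $\phi(s_*-s)\geq\phi(\rho)>2\rho$, since $\rho\geq2$. If $s\geq\ell-2\rho$, then $\phi(s_*-s)\geq\ell-5\rho-2>2\rho$. At uncovered points $\Gamma_0=0$, and $\phi(s_*)>2\rho$. So
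\[ \Gamma_0<\phi(s_*)-2\rho\quad\text{on }V. \]
Insert the interval with right endpoint $y=x+\rho+s_*$, and delete those that meet it. The points of $V$ now have $s_*\leq s\leq s_*+2\rho$, so the new $\Gamma_0$ is at least $\phi(s_*)-2\rho$ on $V$. It is unchanged at distance more than $2\ell$ from $x$.

Because level 0 is good, each support point of $\mu$ is either within $1+B$ of $x$ or at least $3\ell-B$ from it. At a point of the first kind, $T_0$ averages over a subset of $V$, so $g_K$ strictly increases by \eqref{eq:gain}. At a point of the second kind, $g_K$ is unchanged. There is at least one point of the first kind, and this contradicts maximality.

(b) Write $R=R_k$ and $H=H_{k-1}$. By \eqref{eq:dichotomy} we may assume that
\[ 0<H/4\leq h_{k-1}\leq H\quad\text{on }[x-4R,x+4R]. \]
We claim that $[x-2\sigma R,x+2\sigma R]$ lies inside one interval of $\I_k$. This makes $h_k$ vanish on $[x-\sigma R,x+\sigma R]\supset W_k$.

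On an interval of length $2R$, let $G(z)=z-\E Z=\E\phi(Z-z)$, with $Z$ as in the definition of $C_\I$. The function $G$ vanishes at both endpoints. Its derivative has the form $1-ae^z$ and vanishes somewhere in the interval, so $|G'|\leq e^{2R}-1\leq4R$. Also $\phi(s)\geq s^2/3$ for $|s|\leq1$, so $G\geq R^2/12$ on the middle half of the interval.

Let $V=[x-4\sigma R,x+4\sigma R]$, and suppose the claim fails. Then every point of $V$ covered by $\I_k$ is within $6\sigma R$ of an endpoint of its interval, and that interval lies in $[x-4R,x+4R]$. By \eqref{eq:jensen},
\[ \Gamma_k\leq24\sigma HR^2<HR^2/48\quad\text{on }V. \]
Insert the interval $(x-R,x+R)$, and delete those that meet it. By \eqref{eq:jensen} again, the new $\Gamma_k$ is at least $HR^2/48$ on $V$. It is unchanged outside $[x-3R,x+3R]$.

Because level $k$ is good and $B\leq\sigma R$, each support point of $\mu$ is either within $2\sigma R$ of $x$ or at least $5R$ from it. Since $T_k$ averages within distance $2\sigma R$, \eqref{eq:gain} shows that $g_K$ strictly increases at points of the first kind and is unchanged at the others. Again this contradicts maximality.
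\end{proof}

We can now finish the proof of Lemma~\ref{lem:flat}. If some $H_k$ is zero, then $H_K=0$ by \eqref{eq:U}. Otherwise, \eqref{eq:count} and Lemma~\ref{lem:good} show that the bound $H_k\leq U_k$ improves by the factor $2e^{-A}$ for at least $q$ values of $k$. Multiplying the bounds gives
\[ H_K\leq30\ell\,(6A/\sigma)^K(2e^{-A})^q\leq(6A/\sigma)^{m-3}\bigl(360e^6\sigma^{-1}Ae^{-0.7A}\bigr)^q, \]
where we used $\ell=e^{0.3A+6}$. This is at most $A^{2m}e^{-qA/2}$ when $A$ exceeds an absolute constant $A_0$.

\section{Proof of Lemma~\ref{lem:audit}}
\label{S:audit}

Fix $n$ and write $b=\beta_n(\delta)$. We regard all pass probabilities as functions of $b$.

\subsection{Amplification}

Let $h\geq8$ be an integer. Let $E_0$ be the source routine with pass probability $P_0(b)=p_n\{1+(-1)^kb\}$. For $l=1,\ldots,k$, let $E_l$ be the conjunction of $n_l$ copies of the negation of $E_{l-1}$. Its pass probability is
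\[ P_l(b)=\{1-P_{l-1}(b)\}^{n_l}. \]
We take $n_l$ to be the least integer for which $P_l(0)\leq e^{-h}$. Since $P_{l-1}(0)\leq1/2$, we then have $P_l(0)\geq e^{-h-1}$. Also $n_l\leq1+h/P_{l-1}(0)$, so $n_1\leq e^{3h}/p_n$ and $n_l\leq e^{3h}$ for $l\geq2$.

Thus $E_k$ has width at most $w+k$. It contains at most $e^{3kh}/p_n$ calls to the source, and so it costs at most $\chi e^{3kh}$. The direction of monotonicity in $b$ alternates with $l$, and the sign in $P_0$ was chosen so that $P_k$ is increasing.

For $b>0$, let $\gamma_l=|\log\{P_l(b)/P_l(0)\}|$, so that $\gamma_0\geq b/2$. The function $F(p)=-\log(1-p)$ is convex with $F(0)=0$, and $-\log P_l=n_lF(P_{l-1})$. If $P_{l-1}(b)>P_{l-1}(0)$, then $F(P_{l-1}(b))\geq e^{\gamma_{l-1}}F(P_{l-1}(0))$. In the opposite case, $F(P_{l-1}(b))\leq e^{-\gamma_{l-1}}F(P_{l-1}(0))$. In both cases
\[ \gamma_l\geq h(1-e^{-\gamma_{l-1}})\geq(h/2)\min\{\gamma_{l-1},1\}. \]
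By induction,
\begin{equation}
\label{eq:amplify}
\log\frac{P_k(b)}{P_k(0)}\geq\gamma(h,b):=\min\Bigl\{\frac b2\Bigl(\frac h2\Bigr)^k,\;\frac h2\Bigr\}.
\end{equation}
We call $E_k$ an \emph{$h$-trial}, and write $\omega_h=P_k(0)\in[e^{-h-1},e^{-h}]$.

\subsection{Blocks and audits}

Set
\[ h_0=\lceil8\tau^{-1/k}\rceil,\qquad\bar h=h_0+\lceil\sqrt n\,\rceil,\qquad M_h=\bigl\lceil k(h_0/h)^2/\omega_h\bigr\rceil. \]
A \emph{block} is the disjunction of a single list containing $M_h$ copies of the $h$-trial for each $h=h_0,\ldots,\bar h$, in increasing order of $h$. Its width is at most $w+k+1$. The audit is the conjunction of $N=\lceil2e^{3kh_0}\rceil$ blocks.

We have $M_h\leq ke^{h+1}+1\leq e^{2kh}$. So the $h$-trials of one block contain at most $e^{5kh}/p_n$ calls to the source, and they cost at most $\chi e^{5kh}$ in total. Property (i) follows, since waiting states play only the incumbent.

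Suppose that $\delta\leq0$, so that $b\leq0$. A block then fails with probability at least
\[ \prod_h(1-\omega_h)^{M_h}\geq\exp\Bigl\{-2\sum_hM_h\omega_h\Bigr\}\geq\exp\{-2k(1+h_0)-2\}\geq e^{-3kh_0}. \]
The audit therefore passes with probability at most $e^{-2}<1/4$, which is (ii).

Now suppose that $\delta>0$, so that $b\geq\beta=\beta(\delta)>0$. By \eqref{eq:amplify}, the probability that all the $h$-trials of a block fail, given that they are reached, is at most $e^{-\zeta_h}$, where
\[ \zeta_h=k(h_0/h)^2e^{\gamma(h,\beta)}. \]
Since $\gamma(h,\beta)\geq\beta h/4$, the audit fails with probability at most
\[ N\exp\bigl\{-\bar h^{-2}e^{\beta\bar h/4}\bigr\}=O(16^{-n}). \]
Let $h_1\geq h_0$ be an integer such that $\zeta_h\geq7k$ for all $h\geq h_1$. Such an integer exists, and it can be chosen independently of $n$. The cost of a block is at most
\[ \chi\sum_{h\leq h_1}e^{5kh}+\chi\sum_{h>h_1}e^{5kh}e^{-7k(h-h_1)}\leq2\chi e^{5kh_1}. \]
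So the cost of the audit is at most
\begin{equation}
\label{eq:cost}
6\chi\exp\{3kh_0+5kh_1\},
\end{equation}
and (iii) is proved.

It remains to choose $h_1$ in the two cases of (iv). Suppose that $\beta\geq\tau$, and put $u=h/h_0\geq1$. The definition of $h_0$ gives $\gamma(h,\beta)\geq2u$, and so
\[ \zeta_h\geq ku^{-2}e^{2u}\geq ke^2>7k. \]
We may take $h_1=h_0\leq9\tau^{-1/k}$, and \eqref{eq:cost} gives the first bound.

Finally, suppose that $\tau=1$, so that $h_0=8$. Put $y=(h/2)^k$. If $y\geq30\beta^{-1}\log(3/\beta)$, then $\beta y/2\geq2\log y\geq2\log(h/2)$. Also $h/2\geq2\log(h/2)$. So for such $h$ we have $e^{\gamma(h,\beta)}\geq h^2/4$ and $\zeta_h\geq16k$. We may therefore take $h_1\leq C[\beta^{-1}\log(3/\beta)]^{1/k}$, and \eqref{eq:cost} gives the second bound.

\begin{thebibliography}{99}

\bibitem[Amano(2009)]{amano2009}
Amano, K. (2009). Bounds on the size of small depth circuits for approximating majority. In \emph{Proc. 36th International Colloquium on Automata, Languages and Programming}.

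\bibitem[Berg et~al.(2024)]{bos2024}
Berg, T., Ordentlich, O., and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

\bibitem[Braverman et~al.(2021)]{bgz2021}
Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. In \emph{Proc. 62nd IEEE Symposium on Foundations of Computer Science}.

\bibitem[Brody and Verbin(2010)]{bv2010}
Brody, J. and Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. In \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}.

\bibitem[Cover(1968)]{cover1968}
Cover, T.~M. (1968). A note on the two-armed bandit problem with finite memory. \emph{Information and Control}, 12, 371--377.

\bibitem[Cover(1969)]{cover1969}
Cover, T.~M. (1969). Hypothesis testing with finite statistics. \emph{Ann. Math. Statist.}, 40, 828--835.

\bibitem[Cover and Hellman(1970)]{ch1970}
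Cover, T.~M. and Hellman, M.~E. (1970). The two-armed-bandit problem with time-invariant finite memory. \emph{IEEE Trans. Inform. Theory}, 16, 185--195.

\bibitem[Garivier and Capp\'e(2011)]{gc2011}
Garivier, A. and Capp\'e, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Proc. 24th Conference on Learning Theory}.

\bibitem[Garivier et~al.(2019)]{gms2019}
Garivier, A., M\'enard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 44, 377--399.

\bibitem[Huang et~al.(2026)]{huang2026}
Huang, R., Lyu, Z., Zhu, X., and Huang, Z. (2026). Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.

\bibitem[Koplowitz(1975)]{koplowitz1975}
Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 21, 44--46.

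\bibitem[Lai and Robbins(1985)]{lr1985}
Lai, T.~L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. in Appl. Math.}, 6, 4--22.

\bibitem[Liau et~al.(2018)]{liau2018}
Liau, D., Price, E., Song, Z., and Yang, G. (2018). Stochastic multi-armed bandits in constant space. In \emph{Proc. 21st International Conference on Artificial Intelligence and Statistics}. arXiv:1712.09007.

\bibitem[Martin and Tilak(2012)]{mt2012}
Martin, R. and Tilak, O. (2012). On $\eps$-optimality of the pursuit learning algorithm. \emph{J. Appl. Probab.}, 49, 795--805.

\bibitem[Narendra and Thathachar(1989)]{nt1989}
Narendra, K.~S. and Thathachar, M. A.~L. (1989). \emph{Learning Automata: An Introduction}. Prentice Hall.

\bibitem[O'Donnell and Wimmer(2007)]{ow2007}
O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: examples and counterexamples. In \emph{Proc. 34th International Colloquium on Automata, Languages and Programming}.

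\bibitem[Robbins(1956)]{robbins1956}
Robbins, H. (1956). A sequential decision problem with a finite memory. \emph{Proc. Natl. Acad. Sci. USA}, 42, 920--923.

\bibitem[Steinberger(2013)]{steinberger2013}
Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. In \emph{Proc. 28th IEEE Conference on Computational Complexity}.

\bibitem[Thathachar and Sastry(1985)]{ts1985}
Thathachar, M. A.~L. and Sastry, P.~S. (1985). A new approach to the design of reinforcement schemes for learning automata. \emph{IEEE Trans. Systems Man Cybernet.}, 15, 168--175.

\bibitem[Zhang et~al.(2014)]{zhang2014}
Zhang, X., Granmo, O.-C., Oommen, B.~J., and Jiao, L. (2014). A formal proof of the $\eps$-optimality of absorbing continuous pursuit algorithms using the theory of regular functions. \emph{Applied Intelligence}, 41.

\end{thebibliography}

\end{document}
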